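# An Optimal Kernel Two-Sample Test Whose Power Depends Only on the MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a maximum mean discrepancy (MMD) test is a common training objective, and has been proposed as a way to make representations fair. That power is known only approximately and depends on nuisance features of both distributions. We show that it can even be lower for a representation that reveals the sensitive attribute than for one that hides it. We then construct a randomized estimator of the MMD whose entire distribution, at every fixed sample size and for every pair of distributions, is an explicit function of the population MMD alone. It has sub-Gaussian error of the optimal order $n^{-1/2}$ and runs in expected quadratic time. It gives a rate-optimal test with exactly known, strictly increasing power, and confidence intervals with exact coverage. Two further constructions with the same exactness attain the best possible constants: for estimation at every interior value of the MMD, and for testing as the error probabilities become small. The proofs rest on the matching polynomial of the kernel matrix.

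## 1 INTRODUCTION

Two-sample tests are increasingly used to train models as well as to check them. Sutherland et al. (2017) and Liu et al. (2020) learn kernels by maximizing the power of an MMD test. Deka and Sutherland (2023) reverse the direction, seeking a representation on which a test has little power to separate two sensitive groups. They observe that minimization is harder, because the usual approximations fail when power is low. They therefore optimize the asymptotic power of a hypothetical block test, and they argue that the signal-to-noise ratio inside this formula has no unbiased estimator.

This program needs two things from a test. Its power should be known at the sample size actually used, and lower power should mean that the groups are closer. The standard tests provide neither. Ideally, power would be one fixed increasing function of the MMD. The parametric version of this wish is classical: Dantzig (1940) showed that no nontrivial fixed-sample test of a normal mean has power free of the variance, and Stein (1945) obtained such power by making the sample size random. In kernel testing the nuisance parameter is a pair of arbitrary distributions.

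We show that for bounded kernels the nuisance parameter can be removed completely, with a fixed sample size and at the optimal rate. The law of our estimator depends only on the MMD under every alternative, not just under the null hypothesis (Theorem 1). We also determine what this property costs (Theorems 2 and 3), and show that it is unavailable for several other popular distances (Proposition 2).

Section 2 fixes notation and shows what goes wrong with the standard tests. Section 3 states the results, and the appendices prove them.

## 2 PRELIMINARIES

We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$, with $n\ge2$. Tests and estimators may use auxiliary randomness. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ denotes a universal constant that may change between occurrences.

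### 2.1 MAXIMUM MEAN DISCREPANCY (MMD)

Let $k$ be a measurable positive semi-definite kernel with separable reproducing kernel Hilbert space and feature map $\varphi$. Assume that
$$D=\sup_{a,a'}\|\varphi(a)-\varphi(a')\|\in(0,\infty).$$
For a Gaussian kernel on Euclidean space, $D=\sqrt2$ at every bandwidth. Our constructions also work with any upper bound on this diameter. Put
$$w_i=\frac{\varphi(X_i)-\varphi(Y_i)}{D},\qquad G_{ij}=\langle w_i,w_j\rangle,\qquad r=\|\mathbb Ew_1\|=\frac{\operatorname{MMD}(\mathbb P,\mathbb Q)}{D}.$$
The $w_i$ are i.i.d. in the unit ball, and each $G_{ij}$ takes four kernel evaluations. The usual $U$-statistic estimator of $\operatorname{MMD}^2$ is the average of $D^2G_{ij}$ over $i\ne j$ (Gretton et al., 2012). It is calibrated by permuting the pooled sample. A block test instead averages this estimator over disjoint blocks and uses a normal threshold (Zaremba et al., 2013).

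### 2.2 WHAT MINIMIZING POWER REWARDS

When $\mathbb P=\mathbb Q$, the permutation test with randomized tie-breaking rejects with probability exactly $\alpha$. Unfair representations can score better.

**Proposition 1.** *Let $n\ge2$, $\alpha\le1/2$ and $\epsilon\in(0,1)$. There are distributions on a Euclidean space, with supports strictly separated by a hyperplane, for which the following holds with probability at least $1-\epsilon$. For every Gaussian bandwidth at once, neither the level-$\alpha$ permutation test nor any level-$\alpha$ block test rejects.*

For $\epsilon<\alpha$, minimizing the actual power therefore prefers a representation from which a linear classifier recovers the group perfectly to one that is exactly fair. A grid of bandwidths does not help.

### 2.3 MMD-DETERMINED STATISTICS

Call a statistic **MMD-determined** if its law depends on $(\mathbb P,\mathbb Q)$ only through $r$. A test is MMD-determined exactly when its power is a function of $r$.

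An inefficient example follows from a device of Lehmann (1951). Toss coins with success probabilities $(1+G_{12})/2,\ (1+G_{34})/2,\dots$. The number of successes is binomial with parameter $(1+r^2)/2$. This detects only $r\gtrsim n^{-1/4}$, whereas the optimal rate is $n^{-1/2}$. Reaching that rate requires the dependent entries of $G$, and their joint law involves much more than $r$.

## 3 EXACT DISTRIBUTIONS FOR THE MMD

### 3.1 AN ESTIMATOR WITH A KNOWN LAW

Let $\mathrm{He}_n$ be the probabilists' Hermite polynomial. Let $p_1,\dots,p_{\lfloor n/2\rfloor}$ be the squares of its positive zeros, divided by $n$, and define
$$h_n(u)=\prod_l(1-p_lu),\qquad c(z)=\frac{\sqrt{9-8z}-1}{200}.$$

**Theorem 1.** *For every $n\ge2$ there is a randomized statistic $T\in\{0,1,2,\dots\}$ such that, for all $\mathbb P$ and $\mathbb Q$,*
$$\mathbb E z^T=e^{-c(z)}\,h_n\big(r^2c(z)\big),\qquad |z|\le1. \tag{1}$$
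*On every data set, $T$ can be generated exactly with an expected $O(n^2)$ kernel evaluations and arithmetic operations.*

*Let $U$ be independent and uniform on $(0,1)$, and set $\widehat M=10D\sqrt{(T+U)/n}$. Write $\Gamma_r$ for the distribution function of $\widehat M$ given by (1), for $r\in[0,1]$.*

1. *$\Gamma_r(t)$ is continuous in $t$, and strictly decreasing in $r$ for every $t>0$.*
2. *For every $\delta\in(0,1)$, with probability at least $1-\delta$ under $\Gamma_r$,*
$$|\widehat M-Dr|\le CD\sqrt{\log(2/\delta)/n}.$$

Since $Dr$ is the MMD, the second statement gives the minimax rate of estimation (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026).

**Corollary 1.** *Fix $\alpha\in(0,1)$.*

1. *Reject when $\widehat M>t_\alpha$, where $t_\alpha$ is the $(1-\alpha)$-quantile of $\Gamma_0$. The power is exactly $\beta_n(r)=1-\Gamma_r(t_\alpha)$. It increases strictly from $\beta_n(0)=\alpha$, and is at least $1-\delta$ once $r\ge C\sqrt{(\log(2/\alpha)+\log(2/\delta))/n}$.*
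2. *The set $\{Dr: r\in[0,1],\ \alpha/2\le\Gamma_r(\widehat M)\le1-\alpha/2\}$ is a possibly empty interval of length at most $CD\sqrt{\log(2/\alpha)/n}$. It contains the MMD with probability exactly $1-\alpha$, for every $\mathbb P$ and $\mathbb Q$.*

### 3.2 THE CONSTRUCTION

A matching of $\{1,\dots,n\}$ is a possibly empty collection of disjoint pairs. The matching polynomial of the data is
$$Z(c)=\sum_{\text{matchings }\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\Big(-\frac{c\,G_{ij}}{n}\Big). \tag{2}$$
Disjoint pairs are independent, so $\mathbb EZ(c)$ depends only on $r$. In fact it equals $h_n(cr^2)$. We would therefore like to draw $T$, given the data, from the generating function $e^{-c(z)}Z(c(z))$.

The difficulty is that this function must have nonnegative coefficients for *every* data set, while the terms of (2) have both signs. We show that the first Taylor coefficient of $\log Z$ controls all the others, uniformly in $n$ and in the dimension. The substitution $c(z)$ is chosen so that this control survives in every coefficient of $z$. The result is a compound Poisson law, which can be sampled without evaluating (2).

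### 3.3 THE PRICE OF EXACTNESS

The constant in Theorem 1 is poor. The next two results show that this loss is not inherent.

Write $\chi^2_2(\lambda)$ for a noncentral chi-squared variable with two degrees of freedom. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\chi^2_2(2)$, and put $\beta_\infty(\lambda)=\Pr(\chi^2_2(\lambda+2)>q_\alpha)$.

**Theorem 2.** *For every $\alpha\in(0,1)$ there are MMD-determined tests whose power functions $\beta_n^*$ increase strictly from $\beta_n^*(0)=\alpha$ and satisfy*
$$\sup_{r\in[0,1]}\big|\beta_n^*(r)-\beta_\infty(2nr^2)\big|\to0,\qquad \beta_\infty(\lambda)\ge\Phi\Big(\sqrt\lambda-\sqrt{2\log(1/\alpha)}-\sqrt2\Big).$$
*Conversely, every sequence of level-$\alpha$ tests, MMD-determined or not, satisfies*
$$\limsup_{n\to\infty}\ \inf_{\mathbb P,\mathbb Q:\ 2nr^2\ge\lambda}\Pr(\text{reject})\le\Phi(\sqrt\lambda-z_\alpha)\qquad\text{for every }\lambda>0.$$

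For $\alpha\le1/2$, the two shifts differ by a bounded amount. Compare the sample size these tests need for power $1-\delta\ge1/2$ with the minimax sample size. As $r\to0$, the ratio is asymptotically at most
$$\left(\frac{\sqrt{2\log(1/\alpha)}+\sqrt2+z_\delta}{z_\alpha+z_\delta}\right)^2,$$
which tends to $1$ as $\min(\alpha,\delta)\to0$.

**Theorem 3.** *There are MMD-determined estimators $\widetilde M_n$ such that*
$$\sqrt n\,(\widetilde M_n-\operatorname{MMD})\ \Rightarrow\ \mathcal N\Big(0,\ \frac{D^2-\operatorname{MMD}^2}{2}\Big),$$
*uniformly over all pairs whose MMD lies in a compact subset of $(0,D)$. If any MMD-determined estimators converge in this way with a continuous variance function $v$, then $v(M)\ge(D^2-M^2)/2$ for all $M\in(0,D)$.*

Both optimality statements concern the worst pair at a given MMD. An MMD-determined procedure behaves identically on all such pairs, so ordinary procedures can beat it on favorable ones. We claim no running time or rate of convergence for Theorems 2 and 3.

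### 3.4 OTHER DISTANCES

**Proposition 2.** *On a finite set with at least three points, let $\|\cdot\|$ be a norm on the signed measures of total mass zero. Suppose that some fixed-sample test has power $g(\|\mathbb P-\mathbb Q\|)$ and that this power is not constant. Then some positive integer power of the norm is a polynomial. This excludes the total variation, Kolmogorov and 1-Wasserstein distances. If $g(t)-g(0)$ has exact order $t^2$ near zero, the norm is an MMD.*

### 3.5 CONSEQUENCES FOR FAIR REPRESENTATIONS

Apply a Gaussian kernel to a learned representation, with $D=\sqrt2$. For the test in Corollary 1, the same function $\beta_n$ gives the power for every representation, bandwidth and attribute. Powers for sensitive and target attributes are thus on a common scale. The minimizers of sensitive power, over any class of representations, are exactly the minimizers of the MMD. Power equals $\alpha$ precisely when demographic parity holds for the representation.

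The conditional rejection probability given a minibatch is a $[0,1]$-valued polynomial in the $G_{ij}$. It is an exactly unbiased estimator of $\beta_n(r)$. On held-out data, rejecting when $\Gamma_\epsilon(\widehat M)<\alpha$ certifies $r<\epsilon$, with error probability exactly $\alpha$ at every pair with $r=\epsilon$ and less when $r>\epsilon$. These guarantees concern the MMD, and a small MMD need not imply small total variation.

Theorem 1 uses only that the $w_i$ are i.i.d. in a unit ball. It therefore covers equalized odds, by concatenating and rescaling the class-conditional vectors. It also covers continuous sensitive attributes $A$ with a bounded feature map $\psi$. Indeed, for independent copies, $(\varphi(X)-\varphi(X'))\otimes(\psi(A)-\psi(A'))$ has mean twice the cross-covariance operator that defines the Hilbert–Schmidt independence criterion.

## 4 RELATED WORK

Existing power formulas for MMD tests are asymptotic and involve an unknown variance (Zaremba et al., 2013; Sutherland et al., 2017; Shekhar et al., 2022). Finite-sample analyses of permutation tests give inequalities for the power, including the separation rate in Corollary 1 (Kim and Schrab, 2023). Rank-based kernel statistics are distribution-free under the null hypothesis (Deb et al., 2021). Liu and Gandy (2026) study kernel tests of equivalence.

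The closest predecessor is Lehmann's (1951) strictly unbiased two-sample test. It counts successes among disjoint quadruples, so its power is an exact function of a Cramér–von Mises distance, but it has the slow rate described in Section 2.3. Schlag (2008) uses randomization to obtain exact tests for bounded scalar means. Jurečková and Kalina (2012) discuss finite-sample bias in multivariate rank tests. We know of no earlier MMD-determined statistic that attains the rate $n^{-1/2}$.

Several of our tools are borrowed. The zero-free disc of the matching polynomial and its link to Hermite polynomials go back to Heilmann and Lieb (1972), and its expansion in trees to Godsil (1981). Taylor expansion of the logarithm of a partition function is central to Barvinok (2016). Distributions that dominate their own convolution square are used by Chover et al. (1973). Lou et al. (2024) obtain approximate reductions between statistical models from signed kernels; here we need kernels that are exactly nonnegative. Our sampler calls the Bernoulli factory of Huber (2016).

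## 5 CONCLUSION

For a bounded kernel, test power can be made an exact increasing function of the MMD at every sample size, at the optimal rate and in quadratic time. The best constants are also attainable, in the limits described in Section 3.3. The results are theoretical, and we report no experiments. It remains open to combine the sharp constants with the sampler of Theorem 1, and to find the best MMD-determined test at a fixed level.

## A The matching polynomial

For vectors $w_1,\dots,w_n$ in the unit ball, write
$$x=\frac1{\sqrt n}\sum_iw_i,\qquad S=\frac1n\sum_iw_i\otimes w_i.$$
Then $\|x\|^2\le n$ and $\operatorname{tr}S\le1$. For a fixed data set we work in the finite-dimensional span of its feature vectors.

Let $g$ be a standard Gaussian vector in that span, and put $y_j=\langle g,w_j\rangle$. By Isserlis' formula, the expectation of a product of distinct $y_j$ is the sum, over perfect matchings of their indices, of the products of the $G_{ij}$. Hence
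$$Z(c)=\mathbb E_g\prod_{j=1}^n\big(1+\mathrm i\sqrt{c/n}\;y_j\big). \tag{3}$$
We will also use, for self-adjoint $B\prec I$ and a real or purely imaginary vector $a$,
$$\mathbb E_g\,e^{a^\top g+g^\top Bg/2}=\det(I-B)^{-1/2}\,e^{a^\top(I-B)^{-1}a/2}. \tag{4}$$

Define a random variable $Y_d\in[-1,1]$ as follows. Draw uniformly one of the $\mathrm{Cat}_d\le4^d$ rooted plane trees with $d$ edges. Give its vertices independent uniform labels in $\{1,\dots,n\}$. If some vertex has the same label as one of its ancestors, set $Y_d=0$. Otherwise let $Y_d$ be the product of $G_{ij}$ over the edges, where $i,j$ are the labels of the endpoints.

**Lemma 1.** *$Z$ has no zeros in $|c|<1/4$. On this disc $\log Z(c)=\sum_{d\ge1}f_dc^d$, where*
$$f_d=-\frac{n\,\mathrm{Cat}_d}{2d}\,\mathbb EY_d,\qquad |f_d|\le\frac{4^d}{3}\,(1+\|x\|^2). \tag{5}$$
*Moreover, $f_1=-(\|x\|^2-\operatorname{tr}S)/2$ and $|f_2+\langle x,Sx\rangle/2|\le C$.*

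*Proof.* Let $Z_I$ be the sum (2) restricted to matchings inside $I$. Splitting according to the partner of $i\in I$ gives
$$Z_I=Z_{I\setminus i}-\frac cn\sum_{j\in I\setminus i}G_{ij}Z_{I\setminus\{i,j\}}.$$
The formal power series $R_i^I=Z_{I\setminus i}/Z_I$ therefore satisfies
$$R_i^I=\sum_{b\ge0}\Big(\frac cn\sum_{j\in I\setminus i}G_{ij}R_j^{I\setminus i}\Big)^b.$$
By induction on $|I|$, the coefficient of $c^d$ in $R_i^I$ is $n^{-d}$ times a sum of edge products. The sum runs over rooted plane trees with $d$ edges, labeled from $I$, with root label $i$ and with no vertex repeating an ancestor's label.

A matching with $d$ pairs covers $2d$ indices. Thus $2cZ'/Z=\sum_i(1-R_i^{\{1,\dots,n\}})$, which gives the identity in (5). In particular $|f_d|\le n4^d$. The formal logarithm therefore converges on $|c|<1/4$, and its exponential is $Z$, so $Z$ has no zeros there.

For real $y$ and complex $b$,
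$$|1+\mathrm iby|^2=1-2y\operatorname{Im}b+|b|^2y^2\le e^{-2y\operatorname{Im}b+|b|^2y^2}.$$
Apply this in (3), and use (4) with $B=|c|S$ and $a=-(\operatorname{Im}\sqrt c)\,x$. For $|c|<1/4$ we get
$$\log|Z(c)|\le\tfrac12\log\tfrac43+\tfrac16\|x\|^2\le\tfrac16(1+\|x\|^2).$$
Carathéodory's inequality states that if $f(0)=0$ and $\operatorname{Re}f\le A$ on a disc of radius $\rho$, then $|f_d|\le2A\rho^{-d}$. This gives the bound in (5).

Finally, the trees with one and two edges give
$$f_1=-\frac1{2n}\sum_{i\ne j}G_{ij},\qquad f_2=-\frac1{2n^2}\sum_i\Big(\sum_{j\ne i}G_{ij}\Big)^2+\frac1{4n^2}\sum_{i\ne j}G_{ij}^2.$$
Substitute $\sum_{j\ne i}G_{ij}=\sqrt n\langle w_i,x\rangle-G_{ii}$ to obtain the last two claims. ∎

Counting matchings and using independence,
$$\mathbb EZ(c)=\sum_d\frac{n!}{d!\,(n-2d)!\,2^d}\Big(-\frac{cr^2}{n}\Big)^d=h_n(cr^2). \tag{6}$$
The last equality is the explicit formula for $\mathrm{He}_n$, whose zeros are real and symmetric about zero. The linear coefficient gives $\sum_lp_l=(n-1)/2$. Lemma 1, applied to $n$ copies of a unit vector, gives $p_l\le4$.

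## B Proof of Theorem 1 and Corollary 1

**NONNEGATIVITY.** Let $\gamma=1/100$ and
$$F(z)=\frac{3-\sqrt{9-8z}}2=\sum_{j\ge1}F_jz^j,\qquad\text{so that}\qquad c(z)=\gamma(1-F(z)).$$
All $F_j$ are positive, $F(1)=1$, $F'(1)=2$, and the radius of convergence is $9/8$. Since $3F=2z+F^2$, we have $F^2\le3F$ coefficientwise, and hence $F^b\le3^{b-1}F$ for $b\ge1$. For $j\ge1$, the coefficient $b_{dj}$ of $z^j$ in $(1-F)^d$ therefore satisfies
$$|b_{dj}|\le\sum_{b=1}^d\binom db3^{b-1}F_j\le\frac{4^d}{3}F_j. \tag{7}$$

By (5) and (7), the coefficients of $-c(z)+\log Z(c(z))$ are absolutely summable. The function vanishes at $z=1$, so it equals $\sum_{j\ge1}\nu_j(z^j-1)$, where
$$\nu_j=(1-f_1)\gamma F_j+\sum_{d\ge2}f_d\gamma^db_{dj}.$$
Lemma 1 gives $1-f_1\ge(1+\|x\|^2)/2$. Consequently, on every data set,
$$\nu_j\ge(1+\|x\|^2)F_j\Big(\frac1{200}-\frac19\sum_{d\ge2}0.16^d\Big)\ge\frac{F_j}{1000}. \tag{8}$$

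Given the data, let $T=\sum_jjN_j$, where the $N_j$ are independent Poisson variables with means $\nu_j$. Its conditional generating function is $e^{-c(z)}Z(c(z))$. Taking expectations and using (6) proves (1).

**MONOTONICITY.** Formula (1) says that $T$ is the sum of $J+J'$ independent draws from $F$. Here $J'$ is Poisson with mean $\gamma$, and $J$ is an independent sum of independent Bernoulli variables with means $\gamma p_lr^2\le0.04$.

Fix $t>0$, and let $a(j)=\Pr(\widehat M\le t\mid J=j)$. This function is nonincreasing and does not depend on $r$. Also $a(0)>a(1)$, because $\Pr(J'=0)>0$ and $F$ has unbounded support. Let $J_{-l}$ omit the $l$th Bernoulli variable. Then
$$\frac{\partial\,\Gamma_r(t)}{\partial(r^2)}=\sum_l\gamma p_l\,\mathbb E\big[a(J_{-l}+1)-a(J_{-l})\big]<0.$$
Continuity in $t$ comes from $U$.

**CONCENTRATION.** Put $\Lambda=\mathbb E(J+J')=\gamma(1+(n-1)r^2/2)$. For real $|t|\le0.1$, the inequality $1+y\le e^y$ gives
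$$\log\mathbb Ee^{tT}\le\Lambda(F(e^t)-1)\le2\Lambda t+C\Lambda t^2.$$
With $y=\log(2/\delta)$, Chernoff's bound shows that $|T-2\Lambda|\le C(\sqrt{\Lambda y}+y)$ with probability at least $1-\delta$. Now
$$|\sqrt T-\sqrt{2\Lambda}|\le\min\Big\{\frac{|T-2\Lambda|}{\sqrt{2\Lambda}},\ \sqrt{|T-2\Lambda|}\Big\}.$$
Use the first term if $y\le\Lambda$ and the second otherwise. In both cases the bound is $C\sqrt y$. The claim follows because $10\sqrt{2\Lambda}=\sqrt{nr^2+2-r^2}$ is within $\sqrt2$ of $\sqrt n\,r$, adding $U$ changes $\sqrt T$ by at most one, and $y\ge\log2$.

**SAMPLING.** Draw a Poisson number, with mean $n$, of independent candidates from $F$. Keep a candidate of value $j$ with probability $\kappa_j=\nu_j/(nF_j)$. By Poisson thinning, the sum of the retained candidates has the required law. It remains to toss a $\kappa_j$-coin.

Draw $d\ge1$ with probability $2^{-d}$, draw $Y_d$, and set
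$$Y=\frac\gamma n-\frac{2^d\,\mathrm{Cat}_d\,\gamma^d\,b_{dj}}{2d\,F_j}\,Y_d.$$
By (5) and (7), $\mathbb EY=\kappa_j$ and $|Y|\le0.005+0.32^d/6<1$. In particular $\kappa_j<1$, and we can toss a coin with success probability $\mathbb E(1-Y)/2=(1-\kappa_j)/2$.

Huber (2016, Theorem 1) shows that, given a coin with unknown success probability $p$ and a known $\epsilon>0$ with $2p\le1-\epsilon$, a $2p$-coin can be produced with at most $19/\epsilon$ tosses in expectation. By (8) we may take $\epsilon=1/(1000n)$. Complementing the result gives a $\kappa_j$-coin after an expected $O(n)$ tosses.

Each toss uses $d$ entries of $G$ and a number of operations polynomial in $d$ and $j$. Both $d$ and $j$ have exponential tails. By Wald's identity, the total expected cost is $O(n^2)$. ∎

**PROOF OF COROLLARY 1.** The variable $\Gamma_r(\widehat M)$ is uniform at the true $r$. Together with monotonicity, this gives the exact size, strictly increasing power, exact coverage and interval shape. The concentration bound at $r=0$ gives $t_\alpha\le CD\sqrt{\log(2/\alpha)/n}$, and the bound at the alternative then gives the power guarantee. Applied with $\delta=\alpha/4$, it places every point of the confidence set within $CD\sqrt{\log(8/\alpha)/n}$ of $\widehat M$. ∎

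## C Proof of Theorem 2

For the sharp constants we average over the ways of pairing the two samples. For a permutation $\pi$, let $S^\pi$ and $Z^\pi$ be built from the vectors $(\varphi(X_i)-\varphi(Y_{\pi(i)}))/D$. The vector $x$ does not depend on $\pi$. Let $\bar S$ and $\bar Z$ be the averages over $\pi$, so that $\mathbb E\bar Z(c)=h_n(cr^2)$.

Let $\widehat S$ be the sum of the two empirical covariance operators of $\varphi/D$, each with divisor $n$. Then $\bar S=\widehat S+x\otimes x/n$. Write $\|\Delta\|_*=\|\Delta\|_{\rm HS}+|\operatorname{tr}\Delta|$.

**Lemma 2.** *On every data set, $\operatorname{tr}\widehat S\le1$ and $\mathbb E_\pi\|S^\pi-\bar S\|_*\le2/\sqrt{n-1}$. For every unit vector $\theta$,*
$$\langle\theta,\widehat S\theta\rangle\le\tfrac12\big(1-\langle\theta,x\rangle^2/n\big).$$

*Proof.* We have $\operatorname{tr}\widehat S\le\operatorname{tr}\bar S\le1$. Hoeffding's (1951) variance formula implies
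$$\operatorname{Var}_\pi\sum_ia_{i\pi(i)}\le\frac1{n-1}\sum_{i,j}a_{ij}^2.$$
Apply it to the trace and to each matrix entry of $S^\pi$ to get the second claim.

The values $\langle\theta,\varphi\rangle/D$ lie in an interval of length one, which we translate to $[0,1]$. If the two sample means are $a$ and $b$, the two variances sum to at most $a(1-a)+b(1-b)\le(1-(a-b)^2)/2$. Finally, $a-b=\langle\theta,x\rangle/\sqrt n$. ∎

Define
$$L_s(x,S)=\det(I-sS)^{-1/2}\exp\Big(-\frac s2\langle x,(I-sS)^{-1}x\rangle\Big).$$

**Lemma 3.** *For fixed $s\in(0,1/8]$, $\bar Z(s)=L_s(x,\widehat S)+O(n^{-1/2})$ uniformly over all data sets. In particular $\bar Z(s)$ is uniformly bounded.*

*Proof.* For real $u$, the function $\log(1+\mathrm iu)-\mathrm iu-u^2/2$ has nonpositive real part. Its derivative is $-\mathrm iu^2/(1+\mathrm iu)$, so its modulus is at most $|u|^3/3$. With $u_j=\sqrt{s/n}\,y_j$, it follows that
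$$\Big|\prod_j(1+\mathrm iu_j)-e^{\mathrm i\sum u_j+\sum u_j^2/2}\Big|\le\frac13\,e^{\sum u_j^2/2}\sum_j|u_j|^3.$$
The right side has expectation $O(n^{-1/2})$ by Cauchy–Schwarz, since $\mathbb Ee^{\sum u_j^2}=\det(I-2sS)^{-1/2}\le C$. By (3) and (4), $Z^\pi(s)=L_s(x,S^\pi)+O(n^{-1/2})$.

On the convex set of positive semi-definite $S$ with trace at most one, $L_s\le Ce^{-s\|x\|^2/2}$. With $A=(I-sS)^{-1}$, the derivative of $\log L_s$ in a direction $\Delta$ is
$$\tfrac s2\operatorname{tr}\Delta+\tfrac{s^2}2\operatorname{tr}(SA\Delta)-\tfrac{s^2}2\langle Ax,\Delta Ax\rangle.$$
Hence
$$|L_s(x,S^\pi)-L_s(x,\widehat S)|\le C(1+\|x\|^2)\,e^{-s\|x\|^2/2}\,\|S^\pi-\widehat S\|_*.$$
By Lemma 2, the last factor has mean at most $2/\sqrt{n-1}+2\|x\|^2/n$ over $\pi$. ∎

Let $V_\lambda=\chi^2_2(\lambda+2)/2$. Its Laplace transform is
$$\mathbb Ee^{-uV_\lambda}=B(u)\exp\Big(-\frac{\lambda u}{2(1+u)}\Big),\qquad B(u)=\frac{e^{-u/(1+u)}}{1+u}. \tag{9}$$

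**Lemma 4.** *Suppose $0\preceq S\preceq I/2$ and $\operatorname{tr}S\le1$. For every $x$, the function $u\mapsto B(u)L_{2u/(1+u)}(x,S)$ is the Laplace transform of a nonnegative random variable.*

*Proof.* Let the eigenvalues of $S$ be $\sigma_j/2$, with $\sigma_j\in[0,1]$, and let $x_j$ be the corresponding coordinates of $x$. The function factors as
$$B(u)^{1-\operatorname{tr}S}\ \prod_j\exp\Big(-\frac{x_j^2u}{1+(1-\sigma_j)u}\Big)\ \prod_j\Big[B(u)^{\sigma_j}\frac{1+u}{1+(1-\sigma_j)u}\Big]^{1/2}.$$
The first factor is the transform of a gamma variable plus a compound Poisson variable. Each factor in the first product is the transform of a compound Poisson variable or of a constant.

For a factor in the last product, with $\sigma=\sigma_j$, Frullani's integral shows that its negative logarithm is
$$\frac12\int_0^\infty(1-e^{-uy})\,\frac{e^{-y}}{y}\Big[\sigma+\sigma y-\big(1-e^{-y\sigma/(1-\sigma)}\big)\Big]\,dy.$$
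For $\sigma=1$, the last exponential is read as zero and the bracket equals $y$. For $\sigma<1$, the bracket is nonnegative because
$$1-e^{-y\sigma/(1-\sigma)}\le\min\Big\{1,\frac{y\sigma}{1-\sigma}\Big\}\le\sigma\cdot1+(1-\sigma)\frac{y\sigma}{1-\sigma}.$$
So this factor is the transform of a nonnegative infinitely divisible variable. ∎

**CONSTRUCTION OF THE TEST.** Fix $\eta>0$ and put $q=q_\alpha/2$. The functions $e^{-ut}$ with $0<u\le1/32$ span a dense subspace of $L^2[0,\infty)$. Indeed, a function orthogonal to all of them has an analytic Laplace transform that vanishes on an interval.

Approximate the square root of a probability density supported within $\eta$ of $q$ by an element of this span, then square and normalize. This gives the density of a variable $\zeta\ge0$ such that $\Pr(|\zeta-q|>\eta)\le\eta$ and
$$\psi(t):=\Pr(\zeta>t)=\sum_jb_je^{-u_jt}\qquad(t\ge0).$$
The sum is finite, and $0<u_j\le1/16$.

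Set $s_j=2u_j/(1+u_j)\le1/8$ and $s_*=\frac12\min_js_j$. Define the statistic
$$a=\sum_jb_jB(u_j)\bar Z(s_j)+\frac1n\bar Z(s_*).$$
By Lemmas 2–4, on every data set $a=\mathbb E\psi(V)+o(1)$ for some nonnegative variable $V$, with a uniform error. Hence $a\in[-\eta,1+\eta]$ for all large $n$. Its expectation is exactly $A_n(r^2)$, where
$$A_n(\rho)=\sum_jb_jB(u_j)h_n(s_j\rho)+\frac1nh_n(s_*\rho).$$

**MONOTONICITY.** We claim that $A_n$ is strictly decreasing on $[0,1]$ for large $n$. For $\rho\le1/8$, the first sum equals $\mathbb E\psi(V_0+\sum_lI_lE_l)$. Here all variables are independent, $I_l$ is Bernoulli with mean $2p_l\rho\le1$, and $E_l$ is standard exponential. This expectation is nonincreasing in $\rho$, and the last term of $A_n$ is strictly decreasing.

For $\rho\ge1/8$, note that
$$-h_n'(u)=\sum_lp_l\prod_{l'\ne l}(1-p_{l'}u)$$
is positive and nonincreasing on $[0,1/8]$. Using $1-2y\le(1-y)e^{-y}$, we obtain
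$$|h_n'(s_j\rho)|\le|h_n'(2s_*\rho)|\le e^{-s_*\rho((n-1)/2-4)}\,|h_n'(s_*\rho)|.$$
For large $n$, the negative derivative of the last term of $A_n$ therefore dominates all the other terms. This proves the claim.

**THE LIMIT.** For $0\le y\le1$ we have $e^{-y}(1-y^2)\le1-y\le e^{-y}$. Since $p_l\le4$ and $\sum_lp_l=(n-1)/2$, it follows that $|h_n(u)-e^{-nu/2}|\le C/n$ on $[0,1/4]$. By (9),
$$A_n(r^2)=\mathbb E\psi(V_{2nr^2})+O(1/n)$$
uniformly in $r$. Each $V_\lambda$ has a standard exponential summand, so its density is at most one. Thus, for large $n$,
$$\sup_r\big|A_n(r^2)-\big(1-\beta_\infty(2nr^2)\big)\big|\le4\eta.$$

Reject with probability
$$\alpha+\frac{A_n(0)-a}{1+5\eta/\min(\alpha,1-\alpha)}.$$
The numerator lies in $[-\alpha-5\eta,\,1-\alpha+5\eta]$, so this is a valid probability on every data set. The power depends only on $r$ and increases strictly from exactly $\alpha$. It is uniformly within $O(\eta)$ of $\beta_\infty(2nr^2)$, with a constant depending only on $\alpha$. Let $\eta\to0$ sufficiently slowly, and use Corollary 1 for the finitely many initial values of $n$.

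For a standard normal vector $N\in\mathbb R^2$ we have $\Pr(\|N\|>t)=e^{-t^2/2}$. Hence $\sqrt{q_\alpha}\le\sqrt2+\sqrt{2\log(1/\alpha)}$. Retaining only the coordinate along the mean gives the stated lower bound on $\beta_\infty$.

**THE CONVERSE.** Choose two points at feature distance $D'\le D$, with $D'>0$. Let $\mathbb P$ give them masses $(1+t)/2$ and $(1-t)/2$, and let $\mathbb Q$ reverse these masses. The MMD is $tD'$, and the data are equivalent to $2n$ independent signs with mean $t$.

Take $t=(D/D')\sqrt{\lambda/(2n)}$, so that $2nr^2=\lambda$. By the Neyman–Pearson lemma and the central limit theorem, the best level-$\alpha$ test of $t=0$ against this alternative has limiting power $\Phi((D/D')\sqrt\lambda-z_\alpha)$. Let $D'\to D$. ∎

## D Proof of Theorem 3

We locate $r$ roughly with Theorem 1 and then refine the estimate. Fix $\eta\in(0,1/4)$. Error terms may depend on $\eta$, but are uniform in everything else.

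Let $\zeta$ have the Fejér density, whose characteristic function is $(1-|\omega|)_+$. Put $\chi(\omega)=(1-\eta|\omega|)_+$ and
$$\Psi(y,\sigma)=\frac1{2\pi}\int e^{-\mathrm i\omega y-\sigma\omega^2/2}\chi(\omega)\,d\omega.$$
For $\sigma\ge0$, $\Psi(\cdot,\sigma)$ is the density of the independent sum $\mathcal N(0,\sigma)+\eta\zeta$. For $\sigma$ in any bounded real interval, $\Psi$ is uniformly continuous. It also tends to zero uniformly as $|y|\to\infty$, by the Riemann–Lebesgue lemma applied to a compact subset of $L^1$.

**THE ESTIMATOR.** Apply Theorem 1 to the first $\lceil\eta n\rceil$ pairs, and let $\rho=\widehat M/D$. Choose $K=K(\eta)$ such that
$$\Pr\big(\sqrt n\,|\rho-r|>K/2\big)\le\eta,\qquad \sup_{0\le\sigma\le1}\Pr\big(|\mathcal N(0,\sigma)+\eta\zeta|>K/2\big)\le\eta.$$
If $\rho\notin[\eta,1]$, output $D\rho$.

Otherwise, build $x,\widehat S,\bar S,\bar Z$ from the remaining $m$ pairs. Put $R=\sqrt m\,\rho$ and $\sigma_\rho=(1-\rho^2)/2$. For $|t|\le K$, define the real number
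$$p(t)=\frac1{2\pi}\int e^{-\mathrm i\omega(t+R/2)}\,e^{-(\sigma_\rho+\rho^2)\omega^2/2}\,\chi(\omega)\,\bar Z(-\mathrm i\omega/R)\,d\omega.$$

We have $|\omega|\le1/\eta$, $R\ge\eta\sqrt m$ and $\|x\|^2\le m$. By Lemma 1, the terms of degree three and higher in $\log Z^\pi(-\mathrm i\omega/R)$ sum to $O(m^{-1/2})$, and
$$\log Z^\pi(-\mathrm i\omega/R)=\frac{\mathrm i\omega\|x\|^2}{2R}+\frac{\omega^2\langle x,S^\pi x\rangle}{2R^2}+O(m^{-1/2}). \tag{10}$$
The real part is bounded. Exponentiating and averaging over $\pi$ with Lemma 2 gives
$$p(t)=\Psi(t-y,\ \sigma_\rho+\rho^2-\tau)+o(1),\qquad y=\frac{\|x\|^2-R^2}{2R},\quad \tau=\frac{\langle x,\bar Sx\rangle}{R^2}\in[0,\eta^{-2}].$$

If $|y|>m^{1/4}$, then $p=o(1)$ on $[-K,K]$. If $|y|\le m^{1/4}$, then $\|x\|^2/R^2=1+o(1)$ and $\|x\|^2/m=\rho^2+o(1)$. Lemma 2 with $\theta=x/\|x\|$ then gives
$$\tau=\frac{\|x\|^2}{R^2}\Big(\langle\theta,\widehat S\theta\rangle+\frac{\|x\|^2}m\Big)\le\sigma_\rho+\rho^2+o(1).$$
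In both cases $p$ is uniformly within $\delta_m$ of a subprobability density on $[-K,K]$, where $\delta_m\to0$ is deterministic. Hence
$$\tilde p=\frac{p+\delta_m}{1+4K\delta_m}$$
is a subprobability density on every data set. Draw $t$ from $\tilde p$ and output $D(\rho+t/\sqrt m)$. With the remaining probability, output $D\rho$.

**ITS LAW.** The law of $\rho$ depends only on $r$. Given $\rho$, the function $\mathbb E\tilde p$ depends only on $r$, because $\mathbb E\bar Z(c)=h_m(cr^2)$. The estimator is therefore MMD-determined.

The polynomial $h_m(cr^2)$ is the matching polynomial of $m$ copies of a vector of norm $r$. So (10) applies to it, and yields
$$y=\frac{\sqrt m\,(r^2-\rho^2)}{2\rho},\qquad \tau=\frac{r^4}{\rho^2}.$$
Suppose $r\in[2\eta,1-\eta]$ and $\sqrt n\,|\rho-r|\le K/2$. For large $n$ we then have $\rho\in[\eta,1]$, and
$$\mathbb E[\tilde p(t)\mid\rho]=\Psi\Big(t-\sqrt m(r-\rho),\ \frac{1-r^2}2\Big)+o(1).$$
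The estimation error, multiplied by $\sqrt m/D$, equals $t-\sqrt m(r-\rho)$. By the choice of $K$, its law is within $2\eta+o(1)$ in total variation of $\mathcal N(0,(1-r^2)/2)+\eta\zeta$. Letting $\eta\to0$ sufficiently slowly proves the first claim. For small $n$, use $\widehat M$.

**THE CONVERSE.** Use the two-point model of Appendix C, with $D'>M$ and $t=M/D'$. Each of the $2n$ signs has Fisher information $1/(1-t^2)$. Uniform convergence and continuity of $v$ make the estimators regular in this model.

Hájek's convolution theorem (van der Vaart, 1998, Theorem 8.8) says that, in a smooth parametric model, the limit law of a regular estimator is the efficient normal law convolved with another distribution. Therefore
$$v(M)\ge\frac{D'^2(1-t^2)}2=\frac{D'^2-M^2}2.$$
Let $D'\to D$. ∎

## E Proofs of the propositions

**PROPOSITION 1.** Let $K=\lceil n^2/\epsilon\rceil$, and take unit vectors $v_1,\dots,v_K\in\mathbb R^{K-1}$ with pairwise inner products $-1/(K-1)$. Put $\eta=1/(2\sqrt{K-1})$. Let $\mathbb P$ be uniform on the points $(v_a,0,\eta)$, and let $\mathbb Q$ be uniform on the points $(0,v_a,-\eta)$. The last coordinate separates the supports.

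With probability at least $1-n(n-1)/K\ge1-\epsilon$, all sample points are distinct. Their squared distances are then $2+2/(K-1)$ within a group and $2+1/(K-1)$ across groups.

Let $s=\pm1$ indicate the true group. On distinct sample points, every Gaussian kernel has the form $k(a,a')=k_0-b\,s(a)s(a')$ with $b>0$. After any permutation of the pooled sample,
$$D^2G_{ij}=-b\,d_id_j\quad(i\ne j),\qquad d_i=s(X_i)-s(Y_i)\in\{0,\pm2\}.$$
The observed $U$-statistic is $-4b$, the smallest possible value. It is attained by a fraction $2/\binom{2n}n\le1/3$ of the permutations. At least two thirds of the permuted values are strictly larger, so the permutation test does not reject. Every block estimate is also $-4b$, while the block threshold is nonnegative for $\alpha\le1/2$. ∎

**PROPOSITION 2.** The power of a fixed-sample test is a polynomial in the probability vectors $(\mathbb P,\mathbb Q)$. Fix $\mathbb P_0$ with full support, and let $\beta(\Delta)$ be this polynomial at $(\mathbb P_0+\Delta,\mathbb P_0)$.

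Restricting to one ray shows that $g(t)=\sum_dg_dt^d$ is a polynomial for small $t\ge0$. Compare powers of $t$ in $\beta(t\Delta)=g(t\|\Delta\|)$. The homogeneous part of $\beta$ of degree $d$ must equal $g_d\|\Delta\|^d$.

If every $g_d$ with $d\ge1$ vanished, the power would be constant near $(\mathbb P_0,\mathbb P_0)$, and hence everywhere. So some $\|\cdot\|^d$ is a polynomial, and the norm is smooth away from zero. The three listed distances have polyhedral unit balls in dimension at least two, so they are not smooth.

If $g_2\ne0$, the squared norm is a quadratic form. The norm is then the MMD of the kernel $k(a,a')=\langle\delta_a-\mathbb P_0,\ \delta_{a'}-\mathbb P_0\rangle$, taken in the associated inner product. ∎
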